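# The Size of Reductions from Multicast QoS Routing to Directed Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum cost multicast tree that meets an end-to-end delay constraint can be found by solving an unconstrained directed Steiner tree problem in an auxiliary graph. If the constraint may be slightly violated, an auxiliary graph of polynomial size loses nothing in cost. We ask how large the graph must be when delays are given in binary and no violation is allowed.

For a network with $N$ nodes and any integer $i\ge 1$, we construct a graph of size $N^{O(i)}$ that increases the optimal cost of every group of $K$ terminals by a factor of at most $1+K^{1/i}/i$. The factor previously known at this size was $O(iK^{1/i})$. In particular, size $N^{O(\log K/\log\log K)}$ suffices for a factor of $1+o(1)$ as $K$ grows.

We also prove unconditional lower bounds for arbitrary directed graphs that are built without knowledge of the multicast group. For such graphs, the worst-case size needed to achieve a factor of $\alpha$ on groups of at most $K$ terminals is $N^{\Theta(1+\log K/\log(\alpha\log K))}$, for every $\alpha\ge 1+1/\sqrt{\log K}$.

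**Keywords–** Multicast, Delay Constraints, Directed Steiner Tree, Reductions, Lower Bounds.

---

In the Restricted Steiner Tree (RST) problem, a source must be connected to $K$ terminals by a cheapest tree in which every terminal is reached within delay $D$. The standard approach in directed networks is to make one copy of each node for each possible arrival time. The constraint then becomes part of the topology, and what remains is a Directed Steiner Tree (DST) problem [1, 10, 17]. This *Layers Graph* has $D+1$ layers, so its size may be exponential in the length of the input. Rounding the delays makes it small, but the resulting trees may exceed the delay constraint by a factor of $1+\varepsilon$.

Orda and Sprintson [17] showed how to avoid the violation. They round costs instead of delays, and keep only the arrival times that arise in trees with $i$ levels. This gives a Layers Graph of size $N^{O(i)}$, to which they apply the algorithm of Charikar et al. [4]. They also state that their reduction transfers *any* approximation ratio for DST to RST with a loss of only $1+\varepsilon$ [17, abstract and Note 2]. However, their analysis compares the solution with the best $i$-level tree, and restricting the number of levels has a price of its own. The bound of $K^{1/i}$ on this price, which they quote from [18], was corrected to $O(iK^{1/i})$ in [3, 13]. The corrected bound is $\Omega(\log K)$ for every $i$.

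It is therefore natural to ask whether a small and nearly lossless reduction exists. We show that it exists at size $N^{O(\log K/\log\log K)}$. We also show that this exponent is optimal, up to a constant factor, whenever the graph depends on the group only through its cardinality and its optimal cost. Our construction does not limit the number of levels. Instead, it adds to the optimal tree a cheap set of shortcuts, and spends the time that they save on rounding the arrival times.

Several other studies are related. Chimani and Spoerhase [6] approximate directed RST with a $1+\varepsilon$ violation. Ghuge and Nagarajan [9] give a quasi-polynomial $O(\log^2K/\log\log K)$-approximation for DST, and extend their method to polynomially bounded lengths. Hershkowitz and Huang [14] give a reduction in the opposite direction, from DST to RST. Shortcuts are used in [14, 15] to lower the violation to $1+\varepsilon$ in planar networks. Hajiaghayi and Yun [11] prove conditional lower bounds on the time needed to approximate DST itself. Those bounds do not limit the size of a reduction *to* DST.

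Two of the ideas below have precedents. Measuring a path by its excess over a skeleton of a few segments comes from work on orienteering [2, 5]. Exchanging partial solutions that pass through a common node is a standard way to bound the size of representations of threshold functions [7, 16].

Section 1 defines the question and summarizes the answer, and Section 2 collects three tools. Section 3 presents the reduction. Sections 4 and 5 prove the lower bounds, and Section 6 discusses what remains open.

## 1 Model and Problem Formulation

### 1.1 Basic definitions

We mostly use the notation of [17]. A *network* consists of a simple directed graph $G(V,E)$ with $N\ge2$ nodes and $M$ links, a source $s$, and a delay constraint $D$. Each link $l$ has a cost $c_l$ and a delay $d_l$. All these numbers are non-negative integers, given in binary. We write $C(\cdot)$ for the total cost of a path or a tree, and $D(\mathcal P)$ for the total delay of a path $\mathcal P$.

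Trees are directed away from their roots. If $u$ is an ancestor of $w$ in a tree $\mathcal T$, or $u=w$, then $\mathcal T[u,w]$ denotes the path from $u$ to $w$ in $\mathcal T$. Logarithms are to base 2.

A *receiver* is a node other than $s$ that can be reached from $s$ within delay $D$. A *group* is a non-empty set of receivers, and its members are called *terminals*.

### 1.2 Problem formulation

**Problem RST (Restricted Steiner Tree)** *For a network and a group $Y$, find a cheapest tree $\mathcal T$ rooted at $s$ that contains $Y$ and has $D(\mathcal T[s,t])\le D$ for all $t\in Y$.*

A tree that meets these requirements is *feasible*. The optimal cost is denoted by $OPT(Y)$.

### 1.3 Related problems

**Problem DST (Directed Steiner Tree)** *For a directed graph with non-negative link costs, a source and a set of terminals, find a cheapest tree that is rooted at the source and contains the terminals.*

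Let $H$ be a directed graph with non-negative link costs, a source $s'$, and a distinct node $t'$ for each receiver $t$. Parallel links are allowed in $H$. We denote by $OPT_H(Y)$ the optimal cost of Problem DST in $H$ for the terminals $\{t'\mid t\in Y\}$.

**Definition 1 (Emulator)** *The graph $H$ is a $(K,\alpha)$-emulator of the network if every group $Y$ with $|Y|\le K$ satisfies*
$$OPT(Y)\le OPT_H(Y)\le\alpha\cdot OPT(Y).\tag{1}$$

We call $\alpha$ the *loss*. An emulator need not consist of layers, its links need not represent paths of $G$, and it need not be efficiently computable.

**Definition 2 (Size exponent)** *$\xi(K,\alpha)$ is the infimum of the numbers $\xi$ such that every network with sufficiently many nodes has a $(K,\alpha)$-emulator with at most $N^{\xi}$ nodes.*

### 1.4 Our results

The following table compares our reduction with the earlier ones.

| Graph | Delay violation | Loss | Number of nodes |
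|---|---|---|---|
| All layers ($\hat L_1$ of [17]) | none | $1$ | $N(D+1)$ |
| Rounded delays (folklore) | $1+\varepsilon$ | $1$ | $O(N^2/\varepsilon)$ |
| $i$-level trees ($\hat L_3$ of [17]) | none | $O(iK^{1/i})$ | $N^{O(i)}$ |
| Theorem 1 | none | $1+K^{1/i}/i$ | $N^{O(i)}$ |

Theorems 2 and 3 give lower bounds for all emulators. Together, the three theorems yield the following.

**Corollary 1** *Let $K\ge4$. With absolute implied constants:*

1. *If $\alpha\ge1+1/\sqrt{\log K}$, then $\displaystyle \xi(K,\alpha)=\Theta\left(1+\frac{\log K}{\log(\alpha\log K)}\right)$.*
2. *If $1/K\le\varepsilon\le1/\log K$, then $\xi(K,1+\varepsilon)=\Theta(1/\varepsilon)$.*

*Proof:* See Appendix A. ■

Thus a loss of $1+o(1)$ is attainable with an exponent of order $\log K/\log\log K$, and the same order is required even for a polylogarithmic loss.

## 2 Preliminaries: Delays, Paths and Cuts

We first bound the length of the delay values. Frank and Tardos [8] proved the following. Given $w\in\mathbb Q^m$ and a positive integer $r$, one can compute in polynomial time an integer vector $\bar w$ with $\|\bar w\|_\infty\le2^{4m^3}r^{m(m+2)}$, such that $w\cdot y$ and $\bar w\cdot y$ have the same sign for every integer vector $y$ with $\|y\|_1\le r-1$.

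We apply this result, with $r=N+1$, to the vector formed by the link delays and $D$. The entries remain non-negative, and the same simple paths meet the constraint. Hence, in Section 3 we may assume that $\log(D+1)\le N^{O(1)}$.

Next, we need a small set of representative paths. The following lemma is a version of the path aggregation of [17] that requires no estimate of the optimum. Its proof is the usual cost scaling [12].

**Lemma 1** *One can compute in polynomial time a set $S$ of $O(N^6)$ paths of $G$, including all paths with at most one link, with the following property. For every simple path $\mathcal P$, some $\hat{\mathcal P}\in S$ with the same endpoints satisfies $D(\hat{\mathcal P})\le D(\mathcal P)$ and $C(\hat{\mathcal P})\le2C(\mathcal P)$.*

*Proof:* Start with the paths that have at most one link. For each pair of nodes, add a minimum delay path among those of cost zero, if one exists.

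Next, consider each positive value $c$ that occurs as a link cost. Keep the links of cost at most $c$, and give them the scaled costs $\lfloor Nc_l/c\rfloor$. For each pair of nodes and each $0\le j\le N^2$, add a simple path of minimum delay among those of scaled cost at most $j$, if one exists. These paths can be found by a shortest path computation on pairs (node, scaled cost).

Suppose that the largest link cost of $\mathcal P$ is $c>0$, and that its scaled cost is $j$. The path added for $c$ and $j$ is no slower than $\mathcal P$. Its cost is at most $(j+N)c/N\le C(\mathcal P)+c\le2C(\mathcal P)$. ■

The last tool is the source of the term $K^{1/i}/i$. Let $U$ be a rooted tree with non-negative link weights. A *cut* of $U$ is a set of links that meets every path from the root to a leaf. Let $W(U)$ be the sum, over all internal nodes, of the largest weight of a link leaving the node.

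**Lemma 2** *If $U$ has $k$ leaves, all at depth $h\ge1$, then it has a cut of weight at most $\frac{k^{1/h}}{h}W(U)$.*

*Proof:* We use induction on $h$. For $h=1$, take all the links.

Let $h\ge2$. For each child $w$ of the root, let $U_w$ be its subtree and $k_w$ the number of leaves of $U_w$. Let $f_w$ be the smaller of two numbers: the weight of the link entering $w$, and the minimum weight of a cut of $U_w$. Then $U$ has a cut of weight $f=\sum_wf_w$. We may assume that $f>0$. Put $\theta=\max_wf_w/f$. By the induction hypothesis,
$$W(U)\ge\theta f+(h-1)\sum_wf_w\,k_w^{-1/(h-1)}.$$
The function $x^{-1/(h-1)}$ is convex and decreasing, and $\sum_w(f_w/f)k_w\le\theta k$. Jensen's inequality, followed by the inequality of arithmetic and geometric means, gives
$$W(U)\ge f\left(\theta+(h-1)(\theta k)^{-1/(h-1)}\right)\ge f\,h\,k^{-1/h}.\qquad ■$$

## 3 The Reduction: nearly lossless, with no delay violation

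Fix an integer $i\ge1$. Put $h=2i$ and $\mu=2N(h+2)$.

### 3.1 Layers Graph

An *anchor* is a non-negative number of the form $D-\sum_{j=1}^{\ell}D(\mathcal P_j)$, where $0\le\ell\le2h$ and $\mathcal P_1,\dots,\mathcal P_\ell\in S$. In particular, $D$ is an anchor. The set $\Lambda$ of *layers* consists of $0$ and of all numbers in $[0,D]$ of the form
$$\lambda+j2^e,$$
where $\lambda$ is an anchor and $j,e$ are integers with $|j|\le2\mu$ and $0\le e\le\log(D+1)$. Thus the layers are dense near the anchors and sparse far from them.

For an integer $\tau\in[0,D]$, let $\mathrm{up}(\tau)$ be the smallest layer that is at least $\tau$.

**Lemma 3** *For every integer $\tau\in[0,D]$ and every anchor $\lambda$, we have $\mathrm{up}(\tau)\le\tau+|\tau-\lambda|/\mu$.*

*Proof:* If $|\tau-\lambda|\le2\mu$, then $\tau$ is a layer. Otherwise, choose $e$ with $\mu2^e\le|\tau-\lambda|<2\mu2^e$, and round $\tau-\lambda$ up to a multiple $j2^e$ of $2^e$. Then $|j|\le2\mu$, so $\min\{D,\lambda+j2^e\}$ is a layer. It lies in $[\tau,\tau+2^e]$. ■

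The Layers Graph $\hat L$ has a node $v^\tau$ for each $v\in V$ and $\tau\in\Lambda$. It has two kinds of links.

- A *waiting link* of cost zero leads from $v^\tau$ to the node of $v$ in the next layer.
- Let $\mathcal P\in S$ lead from $u$ to $v\ne u$. For each layer $\tau\le D-D(\mathcal P)$, a link of cost $C(\mathcal P)$ leads from $u^\tau$ to $v^{\mathrm{up}(\tau+D(\mathcal P))}$. We call this link a *copy* of $\mathcal P$.

We set $s'=s^0$, and $t'=t^D$ for each receiver $t$. The graph depends neither on the group nor on its cardinality.

A *route* to $t$ is a sequence $\mathcal P_1,\dots,\mathcal P_\ell$ of at most $N$ non-trivial paths from $S$ whose concatenation leads from $s$ to $t$. Its *arrival times* are $a_j=D(\mathcal P_1)+\dots+D(\mathcal P_j)$, for $1\le j\le\ell$.

**Definition 3 (Safe route)** *A route is* safe *if there is a number $R\ge0$ such that every arrival time is within distance $R$ of some anchor, and $D-a_\ell\ge R/(h+2)$.*

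**Lemma 4** *If a route to $t$ is safe, then $t^D$ can be reached from $s^0$ by waiting links and copies of the paths of the route.*

*Proof:* Put $a_0=\tau_0=0$ and $\tau_j=\mathrm{up}(\tau_{j-1}+D(\mathcal P_j))$. We show by induction that $\tau_j$ is defined and that $a_j\le\tau_j\le a_j+2jR/\mu$.

Let $\tau=\tau_{j-1}+D(\mathcal P_j)$. By the induction hypothesis,
$$0\le\tau-a_j\le\frac{2(j-1)R}{\mu}\le\frac{R}{h+2}.$$
Hence $\tau\le D$, and $\tau$ is within distance $2R$ of an anchor. By Lemma 3, rounding $\tau$ up adds at most $2R/\mu$, which completes the induction. The copies therefore lead to $t^{\tau_\ell}$, and waiting links lead from there to $t^D$. ■

Different routes may use different copies of one path. The next lemma shows that it suffices to pay for a single copy.

**Lemma 5** *Let $S_0\subseteq S$. If every terminal of $Y$ has a safe route made of paths from $S_0$, then $OPT_{\hat L}(Y)\le\sum_{\mathcal P\in S_0}C(\mathcal P)$.*

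*Proof:* Let $L_0$ be the subgraph formed by the waiting links and all copies of paths from $S_0$. By Lemma 4, it connects $s^0$ to $t^D$ for each $t\in Y$. For each $u\in V$, let $\tau(u)$ be the lowest layer, if any, in which $u$ is reachable from $s^0$ in $L_0$. Form $L_1$ from the waiting links and the copies in $L_0$ that leave the nodes $u^{\tau(u)}$. Since $L_1$ has at most one copy of each path, it suffices to show that every node reachable in $L_0$ is reachable in $L_1$.

We use induction, first on the layer and then on the hop distance from $s^0$ in $L_0$. Let $v^\tau\ne s^0$ be reachable in $L_0$, and let $u^{\tau'}$ precede it on a path with the fewest hops. Then $\tau'\le\tau$, so $u^{\tau'}$ is reachable in $L_1$. If the link between them belongs to $L_1$, we are done.

Otherwise, this link is a copy of some $\mathcal P\in S_0$, and $\tau(u)<\tau'$. By induction, $u^{\tau(u)}$ is reachable in $L_1$. Since $\mathrm{up}$ is monotone, the copy of $\mathcal P$ that leaves $u^{\tau(u)}$ enters $v$ in a layer no higher than $\tau$. Waiting links complete the path. ■

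### 3.2 Shortcuts

Let $Y$ be a group of $K$ terminals. Let $\mathcal T$ be an optimal tree for $Y$ all of whose leaves are terminals, and write $d_v=D(\mathcal T[s,v])$. Our goal is to give every terminal a safe route by adding a few paths to $\mathcal T$. These additions serve only the analysis.

For each path $\mathcal T[u,w]$, fix a representative $\hat{\mathcal P}(u,w)\in S$ as in Lemma 1. A path with at most one link represents itself. The *gain* of the representative is
$$g(u,w)=D(\mathcal T[u,w])-D(\hat{\mathcal P}(u,w))\ge0.$$
For each node $v$ of $\mathcal T$, define
$$\rho(v)=\min\{\lambda-d_v\mid\lambda\text{ is an anchor and }\lambda\ge d_v\}.$$

**Lemma 6** *Let $t$ be a terminal, and let $v=u_0,u_1,\dots,u_\ell=t$ appear in this order on $\mathcal T[s,t]$, possibly with repetitions. If $\ell\le2h$, then*
$$\rho(v)\le(D-d_t)+\sum_{j=1}^{\ell}g(u_{j-1},u_j).$$

*Proof:* The number $D-\sum_jD(\hat{\mathcal P}(u_{j-1},u_j))$ equals $d_v$ plus the right-hand side. It is therefore an anchor that is at least $d_v$. ■

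In other words, if the layers near $d_v$ are sparse, then each terminal below $v$ either has time to spare or can gain time from a shortcut.

The *leader* of a node $w$ is the first node of $\mathcal T[s,w]$ at which $\rho$ attains its maximum on that path. If $v$ is the leader of $t$, then it is the leader of every node of $\mathcal T[v,t]$. Put $\gamma_v=\rho(v)/(h+1)$. A terminal $t$ with leader $v$ is *urgent* if $D-d_t<\gamma_v$.

**Lemma 7** *There is a set of representatives, called* shortcuts, *of total cost at most $\frac{2K^{1/h}}{h}C(\mathcal T)$, with the following property. For every urgent terminal $t$ with leader $v$, some shortcut $\hat{\mathcal P}(u,w)$ has $u$ and $w$ on $\mathcal T[v,t]$ and $g(u,w)\ge\gamma_v$.*

*Proof:* Let $v$ be the leader of at least one urgent terminal, so that $\gamma_v>0$. Let $\mathcal T_v$ be the union of the paths $\mathcal T[v,t]$ over the urgent terminals $t$ with leader $v$. All nodes of $\mathcal T_v$ have leader $v$, so these trees are disjoint for different $v$.

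Mark $v$, and scan $\mathcal T_v$ downwards. Mark a node $w$ if $g(u,w)\ge\gamma_v$, where $u$ is the nearest marked proper ancestor of $w$.

We claim that the path $\mathcal T[v,t]$ to each of these urgent terminals contains at least $h$ marked nodes besides $v$. Suppose that its marked nodes are $v=w_0,w_1,\dots,w_j$, with $j\le h-1$. Split the path at $w_1,\dots,w_j$ and at their parents. This gives $2j+1\le2h$ segments, some of which may be trivial. Of these, $j$ are single links, whose gain is zero. Each of the other $j+1$ segments is trivial, or ends at an unmarked node and starts at its nearest marked ancestor. Its gain is therefore less than $\gamma_v$. Lemma 6 now gives $\rho(v)<(j+2)\gamma_v\le\rho(v)$, a contradiction.

Form a tree on the marked nodes by joining each marked $w\ne v$ to its nearest marked proper ancestor $u$, with weight $C(\mathcal T[u,w])$. Let $U_v$ be this tree, truncated at depth $h$. By the claim, all leaves of $U_v$ have depth $h$. Their subtrees in $\mathcal T$ are disjoint and each contains a terminal, so there are at most $K$ leaves.

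Links of $U_v$ that leave different nodes correspond to link-disjoint paths of $\mathcal T_v$. Hence $W(U_v)\le C(\mathcal T_v)$. By Lemma 2, $U_v$ has a cut of weight at most $K^{1/h}C(\mathcal T_v)/h$.

Take $\hat{\mathcal P}(u,w)$ as a shortcut for each link $(u,w)$ of this cut. Its gain is at least $\gamma_v$, and its cost is at most twice the weight of the link. The first $h+1$ marked nodes on the path to an urgent terminal form a path from the root to a leaf of $U_v$, so they include a link of the cut. Summing over $v$ completes the proof. ■

**Lemma 8** *$OPT_{\hat L}(Y)\le(1+K^{1/i}/i)\,OPT(Y)$.*

*Proof:* Let $S_0$ consist of the links of $\mathcal T$ and the shortcuts of Lemma 7. Since $h=2i$, its total cost is at most $(1+K^{1/i}/i)C(\mathcal T)$. By Lemma 5, it remains to find a safe route to each terminal $t$. Let $v$ be the leader of $t$. For every node $w$ of $\mathcal T[s,t]$, the time $d_w$ is within distance $\rho(w)\le\rho(v)$ of an anchor.

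If $t$ is not urgent, take the links of $\mathcal T[s,t]$. Since $D-d_t\ge\rho(v)/(h+1)$, this route is safe with $R=\rho(v)$.

If $t$ is urgent, replace one segment of $\mathcal T[s,t]$ by a shortcut of gain $g\ge\gamma_v$. Each arrival time either stays the same or decreases by $g$, so it is within distance $R=\rho(v)+g$ of an anchor. The final arrival time is at most $D-g$, and $R\le(h+2)g$. Hence this route is also safe. ■

### 3.3 Approximation Scheme

The complete reduction appears in Fig. 1.

> **Algorithm REDUCE** $(G,s,D,Y,i)$
>
> 1. Shorten the delay values and compute the set $S$, as in Section 2.
> 2. Construct $\hat L$.
> 3. Use any algorithm for Problem DST to find a tree $\mathcal T'$ in $\hat L$ that connects $s^0$ to $\{t^D\mid t\in Y\}$.
> 4. Let $G'$ be the union of the paths of $S$ that have a copy in $\mathcal T'$.
> 5. Return a tree of minimum delay paths from $s$ to $Y$ in $G'$.

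*Figure 1: Algorithm REDUCE*

**Theorem 1** *For every network and every integer $i\ge1$, the graph $\hat L$ has $N^{O(i)}$ nodes and links. It can be constructed in time $N^{O(i)}$ times a polynomial in the input length. Every group $Y$ satisfies*
$$OPT(Y)\le OPT_{\hat L}(Y)\le\left(1+\frac{|Y|^{1/i}}{i}\right)OPT(Y).$$
*Moreover, Algorithm REDUCE returns a feasible tree of cost at most $C(\mathcal T')$.*

*Proof:* There are at most $|S|^{4i}$ anchors, and each contributes $O(\mu\log(D+2))$ layers. The bounds on size and time follow.

A copy of $\mathcal P$ raises the layer by at least $D(\mathcal P)$. Hence a path from $s^0$ to $t^D$ in $\mathcal T'$ yields a walk from $s$ to $t$ in $G'$ of delay at most $D$. The returned tree is therefore feasible, and its cost is at most $C(\mathcal T')$. This also proves the left inequality. The right inequality is Lemma 8. ■

**Note 1** An algorithm for Problem DST with ratio $\alpha(K)$ thus gives the ratio $(1+K^{1/i}/i)\,\alpha(K)$ for Problem RST, with no violation. By the calculation in Appendix A, $i=O(\log K/\log\log K)$ makes the first factor at most $1+1/\sqrt{\log K}$. This establishes the transfer stated in [17], at a quasi-polynomial increase in size. ■

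## 4 First Lower Bound: arbitrary graphs, arbitrary loss

Fix $\alpha\ge1$ and integers $k\ge4$ and $b\ge720\alpha^2k^3$. Put $n=b^k$ and $K=n^2$, and let $Q\ge K^2$ be a prime.

We construct a network in which the upper half of a cheap tree consumes an arbitrary part $x$ of the delay budget, and the lower half consumes exactly the rest. A small emulator cannot keep track of $x$. It will therefore also allow the upper half to be joined to lower halves that are too slow.

### 4.1 The Network

An *address* is a sequence $a$ over $\{1,\dots,b\}$ of length $|a|\le k$. The network is made of copies of a *gadget* with two kinds of nodes:

- *points* $(a,p)$, where $p\in\mathbb Z_Q$;
- *lines* $(a,p,q)$, where $|a|<k$ and $p,q\in\mathbb Z_Q$.

We identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$. The line $(a,p,q)$ has a single incoming link, from the point $(a,p)$. For each $c\in\{1,\dots,b\}$, it has an outgoing link of zero cost and zero delay to the point $(ac,\;p+cq\bmod Q)$. The *entry* of the gadget is the point $(\emptyset,0)$, and its *exits* are the points with $|a|=k$.

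The network has one *upper gadget*, whose entry is $s$. For each exit $(a,p)$ of the upper gadget and each $\sigma\in\mathbb Z_Q$, it has a further gadget, called the *cluster* $(a,p,\sigma)$. An *access link* of cost $n$ and delay zero leads from that exit to the entry of the cluster.

The link that enters a line $(a,p,q)$ with $|a|=j$ has the following cost and delay.

| | Cost | Delay |
|---|---|---|
| Upper gadget | $n\,b^{k-j}$ | $q\,Q^j$ |
| Cluster | $b^{k-j}$ | $(Q-1-q)\,Q^j$ |

The delay constraint is $D=Q^k-1$. A gadget has at most $nQ^2$ nodes, and there are $nQ^2$ clusters. Hence $Q\le N\le2KQ^4\le Q^5$.

Let $x\in\{0,\dots,D\}$ have the digits $x_0,\dots,x_{k-1}$ in base $Q$, so that $x=\sum_jx_jQ^j$. For an address $a=(a_0,\dots,a_{j-1})$, put
$$p_x(a)=a_0x_0+\dots+a_{j-1}x_{j-1}\bmod Q.$$
The points $(a,p_x(a))$ and the lines $(a,p_x(a),x_{|a|})$ form a tree in the gadget, which we call its *$x$-tree*. The $n$ leaves of this tree are the *$x$-exits*. Their delay from the entry, along the tree, is $x$ in the upper gadget and $D-x$ in a cluster.

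Let $\boldsymbol\sigma=(\sigma_a)$ assign an element of $\mathbb Z_Q$ to each address of length $k$. The pair $(x,\boldsymbol\sigma)$ *selects* the $n$ clusters $z_a=(a,p_x(a),\sigma_a)$. Let $Y(x,\boldsymbol\sigma)$ be the set of all $x$-exits of the selected clusters. It has $K$ members.

The $x$-trees of the upper gadget and of the selected clusters, joined by the access links, form a feasible tree for this set, of cost $(2k+1)K$. Every tree for the set needs these access links, and a line at every address of length less than $k$ in each of these gadgets. Therefore,
$$OPT(Y(x,\boldsymbol\sigma))=(2k+1)K.\tag{2}$$

In contrast, terminals whose lower halves are too slow are expensive.

**Lemma 9** *Let $z_a$ be the clusters selected by $(x,\boldsymbol\sigma)$, and let $A$ be a set of addresses of length $k$. For each $a\in A$, let $0\le y_a<x$, and let $Z_a$ be a set of $y_a$-exits of $z_a$. Then every feasible tree for $Z=\bigcup_{a\in A}Z_a$ costs at least $b|Z|$.*

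*Proof:* Call a node *regular* if it belongs to the $x$-tree of the upper gadget, or to the $y_a$-tree of $z_a$ for some $a\in A$.

Consider the path to $t\in Z_a$ in a feasible tree. If all its lines were regular, its delay would be $x+D-y_a>D$. So it contains an irregular line, and we charge $t$ to the last one. The point that follows this line on the path is regular: it is $t$, or the exit $(a,p_x(a))$ of the upper gadget, or the unique predecessor of a regular line.

Two distinct affine functions on $\mathbb Z_Q$ agree on at most one argument. Hence an irregular line has at most one regular successor, and all terminals charged to the line are reachable from that successor. Suppose that the address of the line has length $j$. The successor reaches at most $n\,b^{k-j-1}$ members of $Z$ if it lies in the upper gadget, and at most $b^{k-j-1}$ if it lies in a cluster. In both cases, the link that enters the line costs at least $b$ per charged terminal. ■

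### 4.2 Small Emulators

Suppose that $H$ is a $(K,\alpha)$-emulator with fewer than $Q^{k-3}$ nodes. Put $\beta=\alpha(2k+1)$. Since $\beta\le3\alpha k$, we have
$$n\ge b\ge80k\beta^2.\tag{3}$$
Distances in $H$ are measured by cost. A node $v$ of $H$ is *relevant* if its distance from $s'$ is at most $\beta K$. A cluster is *near* $v$ if it contains a receiver $t$ such that the distance from $v$ to $t'$ is at most $n/2$.

**Lemma 10** *At most $2\beta n$ clusters are near any relevant node.*

*Proof:* Otherwise, take $m=\lfloor2\beta n\rfloor+1$ clusters near a relevant node $v$. From each, choose one receiver as in the definition. By (3), $m\le K$. This group needs $m$ access links in the network, while in $H$ it can be connected through $v$. By (1), $mn\le\beta K+mn/2$. Thus $m\le2\beta n$, a contradiction. ■

**Lemma 11** *For every $x$ there is a $\boldsymbol\sigma$ such that fewer than $2k$ selected clusters are near any one relevant node.*

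*Proof:* Choose the values $\sigma_a$ uniformly and independently. Any given $2k$ clusters are all selected with probability at most $Q^{-2k}$. By Lemma 10, the number of sets of $2k$ clusters near a given relevant node is at most $(2\beta n)^{2k}\le K^{2k}\le Q^k$. So the requirement fails at that node with probability at most $Q^{-k}$. There are fewer than $Q^k$ nodes. ■

We also need a standard decomposition.

**Lemma 12** *The nodes of a tree of cost at most $\beta K$ can be covered by at most $5\beta n$ rooted subtrees, called* pieces, *each of cost at most $n/2$.*

*Proof:* A *branch* at $u$ consists of a link $(u,w)$ and the subtree of $w$. While the remaining tree costs more than $n/2$, choose a deepest node $u$ whose subtree costs more than $n/2$.

If some branch at $u$ costs at least $n/4$, make the subtree of its child a piece and delete the branch. Otherwise, collect branches at $u$ until their total cost lies in $[n/4,n/2]$. Make them a piece rooted at $u$, and delete them while keeping $u$.

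Each step removes a cost of at least $n/4$. Counting the final remainder, there are at most $4\beta n+1\le5\beta n$ pieces. ■

### 4.3 Exchanging Pieces

**Theorem 2** *Let $\alpha\ge1$, let $k\ge4$ and $b\ge720\alpha^2k^3$ be integers, and let $K=b^{2k}$. For every prime $Q\ge K^2$ there is an acyclic network with $Q\le N\le Q^5$ nodes, all of whose $(K,\alpha)$-emulators have at least*
$$Q^{k-3}\ge N^{(k-3)/5}$$
*nodes.*

*Proof:* Take the network of Section 4.1, and suppose that it has an emulator $H$ as in Section 4.2.

Let $v$ be a node of $H$ and $z$ a cluster. Say that $(v,z)$ *supports* $y\in\{0,\dots,D\}$ if $H$ has a tree rooted at $v$, of cost at most $n/2$, that contains $t'$ for at least $n/(20k\beta)$ receivers $t$ that are $y$-exits of $z$. If $(v,z)$ supports some value, let $y(v,z)$ be the smallest one.

There are fewer than $Q^{k-3}\cdot nQ^2\le Q^k$ pairs $(v,z)$. Hence some $x\in\{0,\dots,D\}$ differs from all the values $y(v,z)$. Fix such an $x$, and choose $\boldsymbol\sigma$ by Lemma 11.

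By (1) and (2), $H$ contains a tree $\mathcal T'$ for $Y(x,\boldsymbol\sigma)$ of cost at most $\beta K$. All its nodes are relevant. Cover $\mathcal T'$ by pieces, as in Lemma 12. Say that a piece *serves* $z_a$ if it contains $t'$ for some $x$-exit $t$ of $z_a$. In that case $z_a$ is near the root of the piece. Thus each piece serves fewer than $2k$ clusters, and there are at most $10k\beta n$ pairs of a piece and a cluster that it serves.

It follows that there is a set $A$ of at least $n/2$ addresses $a$ such that $z_a$ is served by at most $20k\beta$ pieces. For each $a\in A$, one of these pieces contains $t'$ for at least $n/(20k\beta)$ of the $x$-exits of $z_a$. Let $v_a$ be its root. Then $(v_a,z_a)$ supports $x$, and the choice of $x$ gives
$$y_a:=y(v_a,z_a)<x.$$

For each $a\in A$, attach to $\mathcal T'$ at $v_a$ a tree that shows that $(v_a,z_a)$ supports $y_a$. Let $Z_a$ be the set of receivers $t$ that are $y_a$-exits of $z_a$ and have $t'$ in the attached tree. The group $Z=\bigcup_{a\in A}Z_a$ satisfies
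$$\frac{K}{40k\beta}\le|Z|\le K\qquad\text{and}\qquad OPT_H(Z)\le\beta K+n\cdot\frac n2<2\beta K.$$
On the other hand, Lemma 9 and (3) give
$$OPT(Z)\ge\frac{bK}{40k\beta}\ge2\beta K.$$
This contradicts the left inequality of (1). ■

**Note 2** The proof uses the right inequality of (1) only for the groups $Y(x,\boldsymbol\sigma)$, which all have the same cardinality and the same optimal cost. Hence the bound also holds for reductions that are told these two numbers in advance, provided that their graph satisfies the left inequality for all groups of at most $K$ terminals. This includes the graph $\hat L_3$ of [17], built with an exact estimate of the optimum and with its zero-cost terminal links present for all receivers. ■

**Note 3** One may take $Q\le2K^2$, so that $N=K^{\Theta(1)}$. With the smallest admissible $b$, Theorem 2 then shows that preserving all groups within a constant or polylogarithmic factor requires $N^{\Omega(\log N/\log\log N)}$ nodes. The delays of these networks have only $O(\log^2N)$ bits. ■

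## 5 Second Lower Bound: very small loss

For $i\ge\log K$, the loss in Theorem 1 is $1+\Theta(1/i)$. We now show that this rate cannot be improved either, as long as $i=O(K)$.

**Theorem 3** *For every integer $r\ge1$, we have $\xi\left(3r+1,\,1+\frac1{6r}\right)\ge r$.*

*Proof:* Put $m=3r$, let $Q$ be a large integer, and put $B=m^rQ$. The network has nodes $s=u_0,u_1,\dots,u_m=t$, and nodes $(j,q)$ for $1\le j\le m$ and $0\le q<Q$. Thus $N=mQ+m+1$. A link of cost 1 and delay
$$w_j(q)=q\sum_{e=0}^{r-1}j^eB^e$$
leads from $u_{j-1}$ to $(j,q)$. A link of zero cost and zero delay leads from $(j,q)$ to $u_j$.

For $x\in\{0,\dots,Q-1\}^m$ and $J\subseteq\{1,\dots,m\}$, write $w_J(x)=\sum_{j\in J}w_j(x_j)$, and let $w(x)$ be the sum over all $j$. The digits of $w_J(x)$ in base $B$ are the $r$ sums $\sum_{j\in J}j^ex_j$. Any $r$ columns of the Vandermonde matrix $(j^e)$ are linearly independent. Hence, if $|J|\ge r$, a given value of $w_J$ is attained by at most $Q^{|J|-r}$ choices of $(x_j)_{j\in J}$.

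Let $D$ be the most frequent value of $w(x)$, and call $x$ *tight* if $w(x)=D$. There are at least $Q^m/B^r$ tight vectors. Let $Y(x)=\{(1,x_1),\dots,(m,x_m),t\}$. This set has a feasible tree of cost $m$ if $w(x)\le D$. Otherwise, it has no feasible tree of cost less than $m+1$.

Let $H$ be an $(m+1,\,1+\frac1{2m})$-emulator. For each tight $x$, fix a tree in $H$ for $Y(x)$ of cost at most $m+\frac12$. Call the nodes $(j,x_j)'$ *marked*. Choose a deepest node $v$ with at least $r$ marked proper descendants. Each branch at $v$ has at most $r$ marked nodes, so some set of branches at $v$ has between $r$ and $2r$ of them. Call these branches the *lower part* of the tree. The rest, including $v$, is the *upper part*.

The *type* of $x$ records:

- the node $v$;
- the set $J$ of indices whose marked nodes lie in the lower part;
- the part that contains $t'$;
- the cost of the lower part, rounded down to a multiple of $\frac12$.

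Let $x$ and $y$ be tight vectors of the same type, and let $z$ agree with $y$ on $J$ and with $x$ elsewhere. The upper part for $x$ and the lower part for $y$ together connect $Y(z)$ at a cost of less than $m+1$. By (1), $w(z)\le D$, that is, $w_J(y)\le w_J(x)$. By symmetry, $w_J(x)=w_J(y)$. Since both vectors are tight, their sums over the complement of $J$ are equal as well.

Both $J$ and its complement have at least $r$ elements, so each type contains at most $Q^{m-2r}$ tight vectors. There are therefore at least $Q^{2r}/B^r=Q^r/m^{r^2}$ types. Each node of $H$ occurs in at most $2^{m+1}(2m+2)$ types. For fixed $r$ and growing $Q$, it follows that $H$ has $\Omega(N^r)$ nodes. ■

## 6 Discussion

When a slight violation of the delay constraint is acceptable, one graph of polynomial size represents all multicast groups at no loss in cost. When the constraint must be met exactly, such a graph needs $N^{\Theta(\log K/\log\log K)}$ nodes in the worst case, for any fixed loss greater than 1. The upper bound is attained by a Layers Graph, so no other kind of directed graph improves the order of the exponent.

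Two questions remain. First, Corollary 1 leaves out the range $1/\log K<\varepsilon<1/\sqrt{\log K}$. By monotonicity, $\xi(K,1+\varepsilon)$ lies there between $\Omega(\log K/\log\log K)$ and $O(\log K)$. Second, our lower bounds do not cover a reduction that builds a different graph for each group, or one that calls a DST algorithm adaptively. We do not know whether such a reduction can achieve a constant loss in polynomial time.

## Appendix A: Proof of Corollary 1

The nodes $t'$ are distinct, so $\xi(K,\alpha)\ge1$ always holds. Also, $\xi$ is non-decreasing in $K$ and non-increasing in $\alpha$.

*Part 1.* Put $F=\alpha\log K\ge2$ and $\nu=\log K/\log F$, so that $K=F^\nu$.

For the upper bound, take $i=\lceil8\nu\rceil$. Since $\log F\le3F^{1/4}$,
$$\frac{K^{1/i}}{i}\le\frac{F^{1/8}\log F}{8\log K}\le\frac{3\sqrt F}{8\log K}=\frac38\sqrt{\frac{\alpha}{\log K}}.$$
If $\alpha\le4$, this is at most $1/\sqrt{\log K}\le\alpha-1$. If $\alpha>4$, it is at most $\sqrt\alpha\le\alpha-1$. Theorem 1 gives $\xi(K,\alpha)=O(1+\nu)$.

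For the lower bound, take $k=\lfloor\nu/26\rfloor$. If $k<4$, the bound $\xi\ge1$ suffices. Otherwise, put $b=\lceil720\alpha^2k^3\rceil$. Since $k\le\log K$, we have $b\le721F^3\le F^{13}$, and hence $b^{2k}\le K$. Theorem 2 holds for arbitrarily large $Q$, so $\xi(K,\alpha)\ge(k-3)/5=\Omega(1+\nu)$.

*Part 2.* For the upper bound, take $i=\lceil2/\varepsilon\rceil\ge\log K$ in Theorem 1. Then $K^{1/i}/i\le2/i\le\varepsilon$.

For the lower bound, take $r=\lfloor1/(6\varepsilon)\rfloor$. If $r=0$, the bound $\xi\ge1$ suffices. Otherwise, $3r+1\le K/2+1\le K$ and $\varepsilon\le1/(6r)$, so Theorem 3 gives $\xi(K,1+\varepsilon)\ge r=\Omega(1/\varepsilon)$. ■
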